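# The Worst-Case Complexity of Optimization by Space Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Space decomposition methods minimize a function of $n$ variables by working in subspaces. The complexity bounds of Gratton, Vicente, and Zhang for such methods have the same orders as those of gradient descent, however large the subspaces are and however well the subproblems are solved. We determine what large subspaces can achieve in the worst case. At each iteration, a method may choose $m$ affine subspaces of dimension at most $N$ and learn the objective function *completely* on each of them. Only iterations are counted. Our lower bounds hold for all randomized methods of this kind, provided that $n/\log(mn)$ exceeds a polynomial in the inverse of the normalized tolerance $\epsilon$.

Let $\theta=N/(n-N)$. For smooth nonconvex functions, the number of iterations needed to reach a gradient of norm $\epsilon$ is of order $(1-N/n)\epsilon^{-2}$, up to an additive $\log(1+\theta)$. Thus subspaces holding half of the variables do not improve on the order of gradient descent, whatever overlaps and coarse spaces are used. For convex functions they do. The optimal order is $\min\{\epsilon^{-1/2},(\theta\epsilon)^{-1/3}\}$ in the smooth case and $\min\{\epsilon^{-2},\theta^{-1/3}\epsilon^{-2/3}\}$ in the Lipschitz case.

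The upper bounds concern information rather than running time. The nonconvex one solves subproblems globally, and the convex one consults polynomially many subspaces in sequence within each iteration. The lower bounds rest on a polytope that hides almost all of its vertices from any given subspace.

**Keywords:** Space decomposition, overlap, coarse space, lower bounds, random polytopes, trust-region methods, worst-case complexity

## 1 Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

when $f$ can be handled on subspaces of dimension $N<n$ but not on the whole space. The question is how many times new subspaces must be chosen before (1.1) is solved to a given accuracy.

### 1.1 Space decomposition methods

Many algorithms solve subproblems in several subspaces and combine the results. Examples are Parallel Variable Distribution [10], Parallel Variable Transformation [11], and subspace correction [21]. Gratton, Vicente, and Zhang [13] brought Restricted Additive Schwarz [3] and coarse spaces to general nonlinear optimization. They proved that their framework finds a gradient of norm at most $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations.

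That bound needs only Cauchy decrease in each subspace, so it does not reflect the work invested in the subproblems. The experiments in [13] show large gains from overlaps and coarse spaces, and the theory of these gains is left open there. One would like to know whether *some* decomposition method has a better complexity on general problems, and how the best complexity depends on the size of the subspaces. We answer both questions in high dimension.

### 1.2 Lower bounds for worst-case complexity

The order $\epsilon^{-2}$ is sharp for steepest descent [7]. It is optimal among methods that evaluate derivatives at one point per iteration [4], or at polynomially many points [23]. For convex problems in high dimension, parallel pointwise evaluations likewise bring essentially no gain [18, 8, 2]. Searches over spans of past gradients and steps are analyzed in [9, 15], and randomized subspace approximations of convex problems in [16].

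The pointwise lower bounds use functions built on a few hidden directions. A point chosen without knowing these directions is almost orthogonal to them. This argument fails for large subspaces. A subspace of dimension $n/2$ makes an angle of about $\pi/4$ with a random direction, so it contains points where the hidden coordinates are large. We are not aware of earlier lower bounds for methods that see all of $f$ on freely chosen subspaces of proportional dimension.

Our remedy is to draw the hidden directions from the vertices of a fixed polytope with very many vertices. Within any one subspace, correlation with almost any vertex forces a point away from the polytope (Lemma 3.2). The hard functions withhold information at such points.

Several ingredients are borrowed.

- Random polytopes, analyzed through a net of matrices, go back to Gluskin [12].
- Masking a hard function by a "wall" is due to Bubeck et al. [2], whose wall is different and is designed for pointwise queries.
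- The chains that we hide are those of Carmon et al. [4] and Nemirovski [18], the latter smoothed in the manner of [14].
- Our convex algorithm follows the plan of [2, 6], namely smoothing followed by accelerated minimization over small balls [5]. What is new there is the size of the ball that a subspace gives access to (Lemma 5.2).

### 1.3 Organization of the paper and main results

Section 2 defines the class of methods and states the main result (Theorem 2.1). Table 1 summarizes it, with $\theta=N/(n-N)$ and with the problem constants normalized to one. The lower bounds require $n/\log(mn)$ to exceed a polynomial in $1/\epsilon$, where $m$ is the number of subspaces per iteration. The upper bounds use a value of $m$ that is polynomial in $1/\epsilon$, and the nonconvex one has an additional term $\log_2(1+\theta)$.

| Problem class | Gradient methods | Subspaces of dimension $N$ | Case $N=n/2$ |
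|---|---|---|---|
| Smooth nonconvex | $\epsilon^{-2}$ | $(1-N/n)\,\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Smooth convex | $\epsilon^{-1/2}$ | $\min\{\epsilon^{-1/2},\ \theta^{-1/3}\epsilon^{-1/3}\}$ | $\epsilon^{-1/3}$ |
| Lipschitz convex | $\epsilon^{-2}$ | $\min\{\epsilon^{-2},\ \theta^{-1/3}\epsilon^{-2/3}\}$ | $\epsilon^{-2/3}$ |

Table 1: Optimal orders of the number of iterations in high dimension.

Section 3 develops the geometry behind the lower bounds. Section 4 treats the nonconvex case. Section 5 treats the convex case, and deduces a cube-root dependence on the condition number under strong convexity (Corollary 5.1). These two sections are independent of each other. Section 6 discusses the scope of the results, and two probabilistic lemmas are proved in the appendices.

**Notation.** We write $\|\cdot\|$ for the 2-norm and $f_{\inf}$ for the infimum of $f$. Superscripts index subspaces. The symbol $\mathcal O(\cdot)$ hides only absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz continuous.

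## 2 A framework for optimization with subspace information

### 2.1 The framework

A *query* is an affine subspace $\mathcal X\subset\mathbb R^n$, possibly a single point. The *answer* is the germ of $f$ along $\mathcal X$. In other words, two functions give the same answer exactly when they coincide on an open set containing $\mathcal X$. The answer determines the values, the subgradients, and all existing full-space derivatives of $f$ at every point of $\mathcal X$.

---

**Algorithm 2.1** Optimization with subspace information (prototype)

Input: integers $N\in\{1,\dots,n-1\}$, $m\ge1$, and $K\ge 0$; a random seed.

For $k=1,\dots,K$, do the following.

1. **Decomposition.** Using the seed and all earlier answers, choose at most $m$ affine subspaces of dimension at most $N$.
2. **Exploration.** Receive the answers for these subspaces.

Output: a point of $\mathbb R^n$ determined by the seed and the answers.

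---

Any instance of Algorithm 2.1 with measurable rules is called an *$(N,m)$-method*. Its computation and memory are unrestricted. Throughout the paper,

$$\theta=\frac{N}{n-N},\qquad\text{so that}\qquad \frac1{1+\theta}=1-\frac Nn .$$

**Remark 2.1.** Consider Algorithms 5.2 and 5.4 of [13], with subspaces and coarse spaces of dimension at most $N$. Suppose that their models are built from information about $f$ along these spaces. The models may be the exact restrictions of $f$, and they may be minimized globally. One iteration of either algorithm then takes two iterations of Algorithm 2.1, one for the subspaces and one for the trial point. This holds for every choice of overlaps, synchronization matrices, and first-order modifications of the models.

### 2.2 Problem classes and the main theorem

The parameters in the following assumptions are known to the method.

**Assumption 2.1** (Nonconvex problems). *The function $f$ is $L$-smooth and $f(0)-f_{\inf}\le\Delta$.*

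Here a *solution* is a point with $\|\nabla f(x)\|\le\epsilon$, and we set

$$Q=\frac{L\Delta}{\epsilon^2},\qquad K_*=\frac{Q}{1+\theta}.$$

**Assumption 2.2** (Convex problems). *The function $f$ is convex and has a minimizer $x_*$ with $\|x_*\|\le D$. It is $L$-Lipschitz continuous (case $p=1$) or $L$-smooth (case $p=2$).*

Here a *solution* is a point with $f(x)-f_{\inf}\le\epsilon$, and we set

$$Q=\Big(\frac{LD^p}{\epsilon}\Big)^{2/p},\qquad K_*=\min\Big\{Q^{1/p},\ \Big(\frac Q\theta\Big)^{1/3}\Big\}.$$

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds for each of the above classes whenever $K_*\ge C$.*

1. *Let $n\ge CQ^{25}\log(mn)$. For every $(N,m)$-method with at most $K_*/C$ iterations, there is a function in the class on which the method outputs a solution with probability at most $1/4$.*
2. *Let $n\ge CQ^3$ and $m\ge CQ^8$. There is an $(N,m)$-method that outputs a solution with probability at least $3/4$ for every function in the class. It uses at most $CK_*+\log_2(1+\theta)$ iterations under Assumption 2.1, and at most $CK_*$ iterations under Assumption 2.2.*

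We have not optimized the exponents in the conditions on $n$ and $m$. Item 1 allows $m$ to grow exponentially with $n$ when $Q$ is fixed. By Remark 2.1, it implies that the order $\epsilon^{-2}$ in [13, Theorems 5.1 and 5.2] cannot be improved while $N/n$ stays bounded away from one.

## 3 Hiding directions from large subspaces

### 3.1 The critical lemma: A polytope that is hard to see

For a fixed projector $P$ and independent random unit vectors $w_a$, the numbers $w_a^{\mathsf T}Pw_b$ are close to their means. A method may choose $P$ after seeing the vectors, however. The following lemma, proved in Appendix A, shows that such a choice can affect only polynomially many indices. We write $\delta_{ab}$ for the Kronecker symbol.

**Lemma 3.1** (Few exceptional vectors). *There is an absolute constant $C_0$ with the following property. Let $\mathcal B$ be a finite set, $0<\eta\le1/2$, and $n\ge C_0\eta^{-4}\log(2|\mathcal B|)$. Then there are unit vectors $\{w_b\}_{b\in\mathcal B}$ in $\mathbb R^n$ such that*

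1. *$|w_a^{\mathsf T}w_b|\le\eta^2/2$ whenever $a\ne b$;*
2. *for every orthogonal projector $P$, there is a set $\mathcal S\subset\mathcal B$ with $|\mathcal S|\le n^3$ and*

$$\Big|w_a^{\mathsf T}Pw_b-\frac{\operatorname{tr}P}{n}\,\delta_{ab}\Big|\le\eta\qquad\text{for all } a\in\mathcal B\setminus\mathcal S,\ b\in\mathcal B. \tag{3.1}$$

Given $R\ge1$ and $0<\tau\le1/2$, we take these vectors with

$$\eta=\frac{\tau^2}{2(1+4\theta)^2R^2}. \tag{3.2}$$

For $\mathcal A\subset\mathcal B$, define

$$\mathcal P(\mathcal A)=R\operatorname{conv}\{\pm w_a: a\in\mathcal A\},\qquad d(x)=\operatorname{dist}\big(x,\mathcal P(\mathcal B)\big).$$

**Lemma 3.2** (Correlation forces distance). *For every affine subspace $\mathcal X$ of dimension at most $N$, there is a set $\mathcal S(\mathcal X)\subset\mathcal B$ with at most $n^3$ elements such that*

$$|x^{\mathsf T}y|\le\big(2\sqrt\theta\,\|y\|+\tau\big)\,d(x)+\tau\qquad\text{for all } x\in\mathcal X,\ y\in\mathcal P\big(\mathcal B\setminus\mathcal S(\mathcal X)\big). \tag{3.3}$$

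*Proof.* Let $P$ be the projector onto the linear span of $\mathcal X$, and let $\mathcal S(\mathcal X)$ be its exceptional set in Lemma 3.1. Put $\alpha=\operatorname{tr}P/n$ and $\theta_0=\alpha/(1-\alpha)$. The condition on $n$ gives $n-N=n/(1+\theta)\ge2$. Hence

$$\theta_0\le\frac{N+1}{n-N-1}\le4\theta .$$

Consider the symmetric matrix $E=(1+\theta_0)(P-\alpha I)$. It acts as the identity on $\mathcal X$, and its eigenvalues belong to $\{1,-\theta_0\}$. Therefore

$$E^2=(1-\theta_0)E+\theta_0I. \tag{3.4}$$

By Lemma 3.1, $|w_b^{\mathsf T}Ew_a|\le2(1+\theta_0)\eta$ for all $a\notin\mathcal S(\mathcal X)$ and $b\in\mathcal B$, including $b=a$. For $y$ as in (3.3), it follows that

$$|z^{\mathsf T}Ey|\le2(1+\theta_0)\eta R^2\le\frac{\tau^2}{1+4\theta}\qquad\text{for all } z\in\mathcal P(\mathcal B).$$

Taking $z=y$ and using (3.4), we get $\|Ey\|^2\le4\theta\|y\|^2+\tau^2$. Now let $z$ be the projection of $x$ onto $\mathcal P(\mathcal B)$. Then

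$$x^{\mathsf T}y=x^{\mathsf T}Ey=(x-z)^{\mathsf T}Ey+z^{\mathsf T}Ey,$$

which gives (3.3). □

### 3.2 A tree of directions

Fix an integer $K$ with $1\le K\le R$, and let $q=4Kmn^3$. From now on, $\mathcal B$ is the set of words of length $1,\dots,K$ over an alphabet with $q$ letters. Since $|\mathcal B|\le2q^K$, the construction above is available when

$$n\ge C_0'\Big[\frac{(1+\theta)R}{\tau}\Big]^8K\log(mn), \tag{3.5}$$

where $C_0'$ is an absolute constant.

A *path* is a word of length $K$. Given a path, let $b_j$ be its prefix of length $j$, and let $\mathcal B_j$ be the set of words that begin with $b_j$. Thus $\mathcal B_1\supset\dots\supset\mathcal B_K$. Write

$$v_j=w_{b_j},\qquad V=[v_1,\dots,v_K],\qquad u_j=u_j(x)=v_j^{\mathsf T}x .$$

By Lemma 3.1 and (3.2),

$$|v_i^{\mathsf T}v_j|\le\tau/R\quad(i\ne j),\qquad\text{and hence}\qquad \tfrac12I\preceq V^{\mathsf T}V\preceq\tfrac32I. \tag{3.6}$$

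We say that $\mathcal X$ *misses level $j$* if $\mathcal S(\mathcal X)\cap\mathcal B_j=\emptyset$. In that case (3.3) holds for all $y\in\mathcal P(\mathcal B_j)$.

**Lemma 3.3** (One level per iteration). *Suppose that each path is assigned functions $f$ and $f^{[1]},\dots,f^{[K]}$, where $f^{[j]}$ depends on the path only through $b_j$. Suppose that $f=f^{[j]}$ on an open set containing $\mathcal X$ whenever $\mathcal X$ misses level $j$. Then, for every $(N,m)$-method with at most $K-1$ iterations, there is a path such that the output point of the method on $f$ misses level $K$ with probability at least $3/4$.*

*Proof.* We may assume that there are exactly $K-1$ iterations, and we regard the output as the only query of iteration $K$. Fix the seed and draw the path uniformly at random. Consider an auxiliary run in which iteration $j$ is answered according to $f^{[j]}$.

In this run, the queries of iteration $j$ depend only on $b_{j-1}$, where $b_0$ is the empty word. Their exceptional sets contain at most $mn^3$ words in total. Given $b_{j-1}$, the $q$ possible sets $\mathcal B_j$ are disjoint and equally likely. Hence some query of iteration $j$ fails to miss level $j$ with probability at most $mn^3/q=1/(4K)$.

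With probability at least $3/4$, this happens for no $j$. By induction on $j$, the auxiliary run then coincides with the run on $f$. Averaging over the seed yields the desired path. □

## 4 Nonconvex case

### 4.1 The hard function

Write $\vartheta=1+\theta$ and take $\tau=1/128$. Fix an infinitely differentiable nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Following the pattern of [4], let

$$\Phi(t)=4+2\arctan t,\qquad \ell(s,t)=\Psi(-s)\Phi(-t)-\Psi(s)\Phi(t).$$

Both functions are bounded by $8$ in absolute value and have bounded first and second derivatives. Moreover, $\ell(s,t)=0$ for $|s|\le1/2$, and

$$\partial_s\ell\le0\ \text{ everywhere},\qquad \Phi'(t)\ge1\ \text{ and }\ \partial_t\ell(s,t)\le-1\ \text{ if } |t|\le1\le|s|. \tag{4.1}$$

We attach a switch $\omega_j$ to each link $\ell_j(x)=\ell(u_j,u_{j+1})$. Define

$$M_j(x)=\max_{y\in\mathcal P(\mathcal B_j)}\big(2x^{\mathsf T}y-\|y\|^2\big),\qquad Z(x)=4\vartheta\,d(x)^2+\frac1{32},\qquad \omega_j=\Psi\Big(\frac{M_j}{2Z}\Big).$$

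The hard function is

$$f(x)=-\Phi(u_1)+\sum_{j=1}^{K-1}\omega_j(x)\,\ell_j(x)+\Lambda Z(x)+\frac18\|x\|^2. \tag{4.2}$$

The absolute constant $\Lambda>0$ and the scale $R\ge K$ will be fixed in (4.7). Since $Z$ is minimal at the origin,

$$f(0)-f_{\inf}\le8K. \tag{4.3}$$

The difficulty is that $K$ switches acting together could create curvature that grows with $K$. The tree prevents this. Although $M_j$ depends only on $b_j$, it counts the large coordinates among all of $u_j,\dots,u_K$, and this limits the number of switches that act at any point.

### 4.2 Key facts that lead to the lower bound

Let $f^{[j]}$ be obtained from (4.2) by keeping only the terms $\omega_i\ell_i$ with $i<j$. It depends only on $b_j$.

**Lemma 4.1** (Hidden links). *If $\mathcal X$ misses level $j$, then the open set $\{x:M_j(x)<Z(x)\}$ contains $\mathcal X$. On this set, $f=f^{[j]}$.*

*Proof.* For $x\in\mathcal X$ and $y\in\mathcal P(\mathcal B_j)$, inequality (3.3) gives, with $d=d(x)$,

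$$2x^{\mathsf T}y-\|y\|^2\le4\sqrt\theta\,d\,\|y\|-\|y\|^2+2\tau d+2\tau\le(4\theta+1)d^2+3\tau<Z(x).$$

Wherever $M_j<Z$, we have $M_i\le M_j<Z$ and hence $\omega_i=0$ for all $i\ge j$. □

Define

$$\mathcal A(x)=\{j\le K-1:\ |u_j(x)|\ge1/2\ \text{ and }\ M_j(x)\le2Z(x)\}.$$

If $j\notin\mathcal A(x)$, then $\ell_j\equiv0$ or $\omega_j\equiv1$ near $x$. Thus only the switches in $\mathcal A(x)$ contribute derivatives.

**Lemma 4.2** (Few active switches). *For all $x$ and $j$,*

$$M_j(x)\ge\tfrac18\big|\{i\ge j:\ |u_i(x)|\ge1/2\}\big|. \tag{4.4}$$

*Consequently, $|\mathcal A(x)|\le16Z(x)$.*

*Proof.* Let $J$ be the set in (4.4), and let $y=\frac12\sum_{i\in J}\operatorname{sign}(u_i)v_i$. Since $R\ge K$, we have $y\in\mathcal P(\mathcal B_j)$. Also $2x^{\mathsf T}y\ge|J|/2$, and $\|y\|^2\le3|J|/8$ by (3.6). This proves (4.4). If $\mathcal A(x)$ is nonempty, apply (4.4) to its smallest element. □

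**Lemma 4.3** (Smoothness). *The function $f$ is $\mathcal O((1+\Lambda)\vartheta)$-smooth.*

*Proof.* Let $\bar x$ and $\bar x_j$ be the projections of $x$ onto $\mathcal P(\mathcal B)$ and $\mathcal P(\mathcal B_j)$. Since $M_j(x)=\|x\|^2-\|x-\bar x_j\|^2$, we have

$$\nabla M_j=2\bar x_j,\qquad \nabla Z=8\vartheta(x-\bar x).$$

These gradients are Lipschitz continuous with constants $2$ and $8\vartheta$. Thus $\nabla f$ is locally Lipschitz continuous, and it suffices to bound $\nabla^2f$ almost everywhere.

Because $0\in\mathcal P(\mathcal B_j)$, we have $M_j\ge\|\bar x_j\|^2$. Hence

$$\|\nabla M_j\|\le2\sqrt{M_j},\qquad\|\nabla Z\|\le4\sqrt{\vartheta Z}.$$

Let $j\in\mathcal A=\mathcal A(x)$ and $\varrho_j=M_j/(2Z)$, so that $0\le\varrho_j\le1$ at $x$. Differentiating $2Z\varrho_j=M_j$ gives

$$\begin{aligned}2Z\nabla\varrho_j&=\nabla M_j-2\varrho_j\nabla Z,\\ 2Z\nabla^2\varrho_j&=\nabla^2M_j-2\varrho_j\nabla^2Z-2\nabla\varrho_j\nabla Z^{\mathsf T}-2\nabla Z\nabla\varrho_j^{\mathsf T}.\end{aligned} \tag{4.5}$$

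Therefore $\|\nabla\omega_j\|^2$ and $\|\nabla^2\omega_j\|$ are both $\mathcal O(\vartheta/Z)$. By Lemma 4.2, their sums over $\mathcal A$ are $\mathcal O(\vartheta)$.

The Hessian of $\sum_j\omega_j\ell_j$ equals

$$\sum_j\omega_j\nabla^2\ell_j+\sum_{j\in\mathcal A}\ell_j\nabla^2\omega_j+\sum_{j\in\mathcal A}\big(\nabla\omega_j\nabla\ell_j^{\mathsf T}+\nabla\ell_j\nabla\omega_j^{\mathsf T}\big).$$

The first sum has the form $VHV^{\mathsf T}$, where $H$ is tridiagonal with bounded entries, so its norm is $\mathcal O(1)$. The second has norm $\mathcal O(\vartheta)$. For a unit vector $h$, (3.6) gives $\sum_j(h^{\mathsf T}\nabla\ell_j)^2=\mathcal O(1)$, so the third has norm $\mathcal O(\sqrt\vartheta)$ by the Cauchy–Schwarz inequality. The other terms of (4.2) contribute $\mathcal O(1+\Lambda\vartheta)$. □

It remains to check that the switches create no stationary points in the region that a method can reach. By (4.5),

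$$\nabla f(x)=\sum_{j=1}^Ka_jv_j+e+\Lambda'\nabla Z+\frac x4. \tag{4.6}$$

Here $a_j$ is the partial derivative of $-\Phi(u_1)+\sum_i\omega_i\ell(u_i,u_{i+1})$ with respect to $u_j$, the $\omega_i$ being held fixed, and

$$e=\sum_{j\in\mathcal A}\frac{\ell_j\Psi'(\varrho_j)}{2Z}\nabla M_j,\qquad \Lambda'=\Lambda-\sum_{j\in\mathcal A}\frac{\ell_j\Psi'(\varrho_j)\varrho_j}{Z}.$$

We have $\|e\|=\mathcal O(|\mathcal A|/\sqrt Z)$ and $|\mathcal A|\le\min\{16Z,K\}$. Hence there is an absolute constant $C_1\ge1$, independent of $\Lambda$ and $R$, such that

$$|a_j|\le C_1,\qquad\|e\|\le C_1\min\{\sqrt Z,\sqrt K\},\qquad|\Lambda'-\Lambda|\le C_1 .$$

We now fix

$$\Lambda=3C_1,\qquad R_0=16C_1\sqrt K,\qquad R=64\Lambda\vartheta KR_0^2. \tag{4.7}$$

**Lemma 4.4** (Large gradient). *If $M_K(x)<Z(x)$, then $\|\nabla f(x)\|\ge1/2$.*

*Proof.* Write $r=x-\bar x$ and $d=\|r\|$. Since $0\in\mathcal P(\mathcal B)$, we have $x^{\mathsf T}r\ge0$, $\|\bar x\|\le\|x\|$, and $d\le\|x\|$.

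**Case 1.** $\|x\|\ge R_0$. By (4.6) and (3.6),

$$\frac{x^{\mathsf T}\nabla f(x)}{\|x\|}\ge\frac{R_0}4-3C_1\sqrt K\ge1 .$$

In the other cases $\|x\|<R_0$. Since $\pm Rv_j\in\mathcal P(\mathcal B)$, the optimality condition for the projection gives

$$|r^{\mathsf T}v_j|\le\frac{r^{\mathsf T}\bar x}{R}\le\frac{dR_0}{R}. \tag{4.8}$$

**Case 2.** $\|x\|<R_0$ and $Z\ge1/16$. Then $4\vartheta d^2\ge Z/2$, so $8\vartheta d\ge2\sqrt Z$. By (4.6) and (4.8),

$$\frac{r^{\mathsf T}\nabla f(x)}d\ge4C_1\sqrt Z-C_1\sqrt Z-\frac{C_1KR_0}R\ge\frac{3C_1}4-\frac{C_1}4\ge\frac12 .$$

**Case 3.** $\|x\|<R_0$ and $Z<1/16$. Lemma 4.2 shows that $\mathcal A=\emptyset$, so $e=0$ and $\Lambda'=\Lambda$. It also shows that $|u_K|<1/2$, because $M_K<1/16$.

Let $j$ be the first index with $|u_j|<1$. If $j>1$, then $|u_{j-1}|\ge1$, and $\omega_{j-1}=1$ because $j-1\notin\mathcal A$. Whether or not $j=1$, (4.1) therefore gives $a_j\le-1$. Using (3.6) and (4.8), we obtain

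$$v_j^{\mathsf T}\nabla f(x)\le-1+\frac{C_1K\tau}R+\frac{8\Lambda\vartheta R_0^2}R+\frac14\le-\frac12 .\qquad\square$$

### 4.3 The lower bound

*Proof of item 1 of Theorem 2.1 under Assumption 2.1.* By Lemma 4.3, $f$ is $L_0$-smooth with $L_0=C_2\vartheta$ for an absolute constant $C_2\ge1$. Take

$$K=\Big\lfloor\frac{Q}{128L_0}\Big\rfloor,\qquad s=\frac{4\epsilon L_0}{L},\qquad\tilde f(x)=4\epsilon s\,f(x/s).$$

Then $\tilde f$ is $L$-smooth. By (4.3), $\tilde f(0)-\inf\tilde f\le128\epsilon^2L_0K/L\le\Delta$. Since $\vartheta R=\mathcal O(\vartheta^2K^2)=\mathcal O(Q^2)$, the assumption on $n$ implies (3.5).

A method applied to $\tilde f$ is, after rescaling, a method applied to $f$. Suppose that it uses at most $K-1$ iterations. By Lemmas 3.3, 4.1, and 4.4, there is a path for which the output satisfies $\|\nabla\tilde f\|\ge2\epsilon$ with probability at least $3/4$. Finally, $K-1\ge K_*/C$ when $C$ is large enough. □

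### 4.4 An overlapping decomposition that attains the bound

If $\theta<32$, gradient descent needs $\mathcal O(Q)=\mathcal O(K_*)$ iterations [20]. Assume therefore that $\nu=\lfloor\theta\rfloor\ge32$.

Since $(\nu+1)(n-N)\le n$, we can split the variables into $\nu+1$ groups, each of size at least $n-N$. Let $\mathcal X^i$ be the coordinate subspace of all variables *outside* group $i$. Its dimension is at most $N$. Every variable lies in exactly $\nu$ subspaces, so $\nu$ is the multiplicity of the decomposition in the sense of [13].

For a continuous coercive function $F$, let $\operatorname{Step}(F,x)$ be a global minimizer of $F$ on $\bigcup_i(x+\mathcal X^i)$. If $F-f$ is known, computing it takes one iteration of Algorithm 2.1.

**Lemma 4.5** (Overlap divides the curvature). *If $F$ is coercive and $2L$-smooth, then*

$$F(\operatorname{Step}(F,x))\le F(y)+\frac L\nu\|y-x\|^2\qquad\text{for all } x,y\in\mathbb R^n.$$

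*Proof.* Let $P^i$ be the projector onto $\mathcal X^i$, and put $y^i=x+(1+1/\nu)P^i(y-x)$. The mean of the points $y^i$ is $y$, and the mean of $\|y^i-y\|^2$ is $\|y-x\|^2/\nu$. Average the inequalities

$$F(y^i)\le F(y)+\nabla F(y)^{\mathsf T}(y^i-y)+L\|y^i-y\|^2.\qquad\square$$

The second phase of the following algorithm uses recursive regularization, an idea due to Allen-Zhu [1].

---

**Algorithm 4.1** Overlapping decomposition for nonconvex problems

Input: $x=0$, $\sigma=L/\nu$, $\delta=\epsilon^2/(52^2\sigma)$, $J=\lceil\log_2\nu\rceil$.

1. **Descent.** Set $F=f+2\sigma\|\cdot-x\|^2$ and $x^+=\operatorname{Step}(F,x)$. If $F(x^+)<f(x)-\delta$, replace $x$ by $x^+$ and repeat this phase.
2. **Refinement.** Set $x_0=x$ and $F_0=f+3\sigma\|\cdot-x_0\|^2$. For $j=0,\dots,J-1$, set
$$F_{j+1}=F_j+2\sigma\|\cdot-x_j\|^2,\qquad x_{j+1}=\operatorname{Step}(F_{j+1},x_j).$$

Output: $x_J$.

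---

**Proposition 4.1.** *Under Assumption 2.1 with $\nu\ge32$, Algorithm 4.1 outputs a point with $\|\nabla f(x_J)\|\le\epsilon$ after at most $52^2Q/\nu+1+J$ iterations.*

*Proof.* The descent phase takes at most $\Delta/\delta+1$ iterations. All auxiliary functions are coercive, and they are $2L$-smooth because $6+4J\le\nu$. When the descent phase stops, Lemma 4.5 gives $F_0(x_0)-\inf F_0\le\delta$.

Put $\delta_j=2^{-j}\delta$, and suppose that $F_j(x_j)-\inf F_j\le\delta_j$. Every $y$ with $F_{j+1}(y)\le F_{j+1}(x_j)$ then satisfies

$$2\sigma\|y-x_j\|^2\le\delta_j. \tag{4.9}$$

Apply (4.9) and Lemma 4.5 to a minimizer $y$ of $F_{j+1}$. This gives $F_{j+1}(x_{j+1})-\inf F_{j+1}\le\delta_{j+1}$, so the bound holds for all $j$. In particular,

$$\|\nabla F_J(x_J)\|^2\le4L\delta_J\le4\sigma\delta .$$

Inequality (4.9) also applies to $y=x_{j+1}$. Summing a geometric series, we get $\|x_J-x_j\|\le\frac52\sqrt{\delta_j/\sigma}$. Hence

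$$\|\nabla f(x_J)\|\le\|\nabla F_J(x_J)\|+6\sigma\|x_J-x_0\|+4\sigma\sum_{j<J}\|x_J-x_j\|\le(2+15+35)\sqrt{\sigma\delta}=\epsilon.\qquad\square$$

The algorithm is deterministic and uses $\nu+1\le1+\theta\le Q$ subspaces per iteration. This proves item 2 of Theorem 2.1 under Assumption 2.1.

## 5 Convex case

### 5.1 The lower bound

We use Section 3 with $R=16K^2$ and $\tau=1/(4K)$. Put $c_j(x)=u_j(x)+4(2K-j)$ and

$$A(x)=\max\Big\{\sum_{j=1}^K\lambda_jc_j(x)-\frac12\|\lambda\|^2:\ \lambda\ge0,\ \sum_{j=1}^K\lambda_j\le1\Big\}. \tag{5.1}$$

This function is convex and nonnegative. By (3.6), it is $2$-Lipschitz continuous and $2$-smooth. Moreover,

$$\max_jc_j-\tfrac12\le A\le\max\{0,\max_jc_j\}.$$

The maximizer in (5.1) has the form $\lambda_j=\max\{0,c_j-\lambda_0\}$, where $\lambda_0$ is a multiplier. Since its entries are at most one,

$$\lambda_i>0\quad\Longrightarrow\quad c_i>\max_jc_j-1. \tag{5.2}$$

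The wall is the convex function

$$W(x)=12K\,t(x)^p,\qquad\text{where}\quad t(x)=2(2\sqrt\theta+\tau)\,d(x).$$

To combine $A$ and $W$ smoothly, fix an even, convex, infinitely differentiable function $\psi$ with $\psi(s)=|s|$ for $|s|\ge1/3$. For $a,b\ge0$, define

$$\Gamma(a,b)=\frac{a+b}2\Big[1+\psi\Big(\frac{a-b}{a+b}\Big)\Big],\qquad\Gamma(0,0)=0 .$$

This function is convex and positively homogeneous. It lies between $\max\{a,b\}$ and $a+b$, and it equals $\max\{a,b\}$ when $a\ge2b$ or $b\ge2a$. Away from the origin, its partial derivatives therefore lie in $[0,1]$, and its Hessian has norm $\mathcal O(1/(a+b))$.

The hard function is

$$f=\Gamma(A,W).$$

Let $A^{[j]}$ be defined by (5.1) with the additional constraints $\lambda_i=0$ for $i>j$. Set $f^{[j]}=\Gamma(A^{[j]},W)$, which depends only on $b_j$.

**Lemma 5.1.** *The function $f$ satisfies Assumption 2.2 with constants $L_0=\mathcal O(1+K\theta^{p/2})$ and $D_0=12K^{3/2}$, and $f_{\inf}=0$. If $\mathcal X$ misses level $j$, then $f=f^{[j]}$ on an open set containing $\mathcal X$, and $f\ge2K$ on $\mathcal X$.*

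*Proof.* Convexity follows because $\Gamma$ is convex and nondecreasing in each argument. For $p=1$, the Lipschitz constant of $f$ is at most the sum of those of $A$ and $W$, which is $\mathcal O(1+K\sqrt\theta)$.

For $p=2$, both $A$ and $W$ are nonnegative and $L_1$-smooth with $L_1=\mathcal O(1+K\theta)$. Hence

$$\|\nabla A\|^2+\|\nabla W\|^2\le2L_1(A+W).$$

The chain rule then gives $\|\nabla^2f\|=\mathcal O(L_1)$ almost everywhere on $\{A+W>0\}$. On the closed convex set $\{A+W=0\}$, the gradient of $f$ exists and vanishes, because $0\le f\le A+W$. It is continuous there, because $\|\nabla f\|\le\|\nabla A\|+\|\nabla W\|$. Thus $f$ is $\mathcal O(L_1)$-smooth.

Let $x_*=-8K\,V(V^{\mathsf T}V)^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. By (3.6), $\|x_*\|\le D_0$, and the coefficients of $x_*$ with respect to $V$ have 1-norm at most $16K^2=R$. Hence $W(x_*)=0$. All $c_j(x_*)$ are negative, so $A(x_*)=0$ as well. Thus $f(x_*)=0$.

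Now let $\mathcal X$ miss level $j$. By (3.3), it is contained in the open set

$$\Omega=\{x:\ |u_i(x)|<(t(x)+1)/2\ \text{ for all } i\ge j\}.$$

Take $x\in\Omega$ and write $t=t(x)$.

**Case 1.** $t\le2$. Then $|u_i|<3/2$ for $i\ge j$, so $c_i<c_j-1$ for $i>j$. By (5.2), $A=A^{[j]}$. Also $f\ge A\ge c_K-1/2\ge4K-2\ge2K$.

**Case 2.** $t>2$. Then $f\ge W\ge12Kt>2K$. If $A\ne A^{[j]}$, some $\lambda_i$ with $i>j$ is positive, and (5.2) gives

$$A^{[j]}\le A\le\frac{t+1}2+8K+1\le6Kt\le\frac W2 .$$

Hence $f=W=f^{[j]}$. □

*Proof of item 1 of Theorem 2.1 under Assumption 2.2.* By Lemma 5.1, there is an absolute constant $C_3\ge1$ with

$$\Big(\frac{L_0D_0^p}{K}\Big)^{2/p}\le C_3\,(K^p+\theta K^3). \tag{5.3}$$

Let $K$ be the largest integer for which the right-hand side is at most $Q$. Then $K-1\ge K_*/C$ when $C$ is large enough. The function $\tilde f(x)=(\epsilon/K)f(D_0x/D)$ satisfies Assumption 2.2 with constants $L$ and $D$. Since $(1+\theta)R/\tau=64(1+\theta)K^3=\mathcal O(Q^3)$ and $K\le Q$, condition (3.5) holds.

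Consider a method with at most $K-1$ iterations. By Lemmas 3.3 and 5.1, there is a path for which its output satisfies $\tilde f-\inf\tilde f\ge2\epsilon$ with probability at least $3/4$. □

### 5.2 Random subspaces as sources of samples

For the upper bound, rescale the problem so that $L=D=1$. Then $Q=\epsilon^{-2/p}$. Let $\xi$ be uniform on the unit sphere, and define the convex function

$$f_\rho(x)=\mathbb E\,f(x+\rho\xi).$$

Jensen's inequality and Assumption 2.2 give

$$f\le f_\rho\le f+\rho^p. \tag{5.4}$$

A value or subgradient of $f$ at $x+\rho\xi$ is an unbiased estimate of the corresponding quantity for $f_\rho$ at $x$. The next lemma, proved in Appendix B, shows that a random subspace can supply such a sample for a point $x$ that is specified later.

**Lemma 5.2** (Sampling within a subspace). *Let $N\ge2$, let $\mathcal X$ be a uniformly distributed linear subspace of dimension $N$, and fix $s\in\mathbb R^n$ with $\|s\|\le\sqrt\theta\rho/8$. Given $\mathcal X$ and $s$, one can generate a random point $y$ with the law of $s+\rho\xi$ such that*

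$$\Pr(y\notin\mathcal X)\le6\exp(-c\min\{N,n-N\}),$$

*where $c>0$ is an absolute constant.*

Suppose that we query many independent random subspaces through one center, and use each of them for one sample. Each subspace is independent of the computations made with the earlier ones. Within a single iteration of Algorithm 2.1, we can therefore run a stochastic subgradient method for $f_\rho$ on the ball of radius $\sqrt\theta\rho/8$ around the center.

### 5.3 A trust-region method that attains the bound

For a target accuracy $\delta$, set

$$\rho(\delta)=(\delta/8)^{1/p},\qquad r(\delta)=\sqrt\theta\,\rho(\delta)/8 .$$

Algorithm 5.1 reduces a bound on the optimality gap from $2\delta$ to $\delta$. The exponent $2/3$ is that of ball acceleration [5]. The alternative between decreasing the function and approaching the minimizer is familiar from level methods [17].

---

**Algorithm 5.1** One stage of a trust-region method for convex problems

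Input: $\delta<1$ with $r=r(\delta)\le1$; a point $x$ with $\|x\|\le2$. Set $F=f_{\rho(\delta)}$, $\gamma=r^{2/3}$, and $z=0$.

Repeat the following steps $\lceil8/\gamma\rceil$ times.

1. **Decomposition.** Query independent random subspaces through $\hat x=(1-\gamma)x+\gamma z$. Query also independent points $x+\rho(\delta)\xi$.
2. **Minimization.** Find $x^+$ that minimizes $F$ on $\{y:\|y-\hat x\|\le r\}$ up to an error $\gamma^2\delta/144$. Find estimates $\hat F(x)$ and $\hat F(x^+)$ with errors at most $\gamma\delta/16$.
3. **Update.** If $\hat F(x^+)\le\hat F(x)-\gamma\delta/2$, replace $x$ by $x^+$. Otherwise, replace $z$ by the projection of $z^+=z+(x^+-\hat x)/\gamma$ onto the unit ball.

Output: $x$.

---

**Proposition 5.1.** *Let Assumption 2.2 hold with $L=D=1$. Suppose that the input satisfies $f(x)-f_{\inf}\le2\delta$ and that all accuracies in the Minimization phase are met. Then the output satisfies $f(x)-f_{\inf}\le\delta$. All trust regions lie in the ball of radius $2$ around the origin.*

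*Proof.* Since $r/\gamma=\sqrt\gamma\le1$, the trust region consists of the points $(1-\gamma)x+\gamma w$ with $\|w-z\|\le\sqrt\gamma$. The last assertion follows by induction.

Call an iteration successful if it replaces $x$. Such an iteration decreases $F(x)$ by at least $3\gamma\delta/8$. By (5.4), the initial value of $F(x)-\inf F$ is at most $17\delta/8$. Hence there are fewer than $6/\gamma$ successful iterations.

Suppose that the output has $F(x)>f_{\inf}+\delta$. By (5.4), $F(x)-F(x_*)\ge7\delta/8$ then holds throughout the stage. Consider an unsuccessful iteration, and put $\varphi(w)=F((1-\gamma)x+\gamma w)$. We have

$$\varphi(z^+)=F(x^+)\ge F(x)-\tfrac58\gamma\delta,\qquad\varphi(x_*)\le F(x)-\tfrac78\gamma\delta .$$

Let $a=z^+-z$, $b=x_*-z^+$, and $\beta=\gamma/18$. By convexity,

$$\varphi(z^++\beta b)\le\varphi(z^+)-\gamma^2\delta/72 .$$

This decrease exceeds the error allowed in the minimization. Hence $\|a+\beta b\|^2>\gamma$. Since $\|a\|^2\le\gamma$, $\beta\le1$, and $\|b\|\le3$, we obtain

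$$2a^{\mathsf T}b>\frac{\gamma-\|a\|^2}{\beta}-\beta\|b\|^2\ge\frac\gamma2-\|a\|^2 .$$

Therefore

$$\|z-x_*\|^2-\|z^+-x_*\|^2=\|a\|^2+2a^{\mathsf T}b>\frac\gamma2 .$$

Projection onto the unit ball does not increase the distance to $x_*$, and this distance is initially at most one. Hence there are fewer than $2/\gamma$ unsuccessful iterations. The total is less than $8/\gamma$, a contradiction. Thus $f(x)\le F(x)\le f_{\inf}+\delta$. □

*Proof of item 2 of Theorem 2.1 under Assumption 2.2.* The subgradient method for $p=1$ and the accelerated gradient method for $p=2$ need $\mathcal O(Q^{1/p})$ iterations [20]. We may thus assume that $K_*=(Q/\theta)^{1/3}$, which implies $Q^{-2}\le\theta\le Q$.

Let $\delta_j=2^j\epsilon$. Let $J\ge0$ be the first index with $\delta_J\ge1$ or $r(\delta_J)>1$. We first find a point of the unit ball with optimality gap at most $\delta_J$. If $\delta_J\ge1$, the origin is such a point. Otherwise, one iteration centered at the origin lets us minimize $f_{\rho(\delta_J)}$ on the unit ball up to an error $\delta_J/2$, which suffices by (5.4).

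We then run Algorithm 5.1 with $\delta=\delta_{J-1},\dots,\delta_0$. By Proposition 5.1, the final point is a solution if all accuracies are met. The number of iterations is at most

$$1+9\sum_{j=0}^{J-1}r(\delta_j)^{-2/3}=\mathcal O\big((Q/\theta)^{1/3}\big),$$

which is also $\mathcal O(Q)$.

It remains to implement the Minimization phase. Use $m'$ samples for the minimization and $m'$ samples for each estimate, so that an iteration has at most $3m'$ queries. Assume for the moment that every sample from Lemma 5.2 can be evaluated.

All sample points have norm at most $3$. At such points, subgradients have norm at most $4$ and $0\le f-f_{\inf}\le8$. On a ball of radius at most one, the averaged projected stochastic subgradient method therefore has expected error at most $4/\sqrt{m'}$ [19]. Each sample mean has expected absolute error at most $8/\sqrt{m'}$.

Both $1/\gamma$ and $1/\delta$ are $\mathcal O(Q)$. By Markov's inequality, the probability that some accuracy is missed during the whole run is $\mathcal O(Q^4/\sqrt{m'})$. This is at most $1/8$ for a suitable $m'=\mathcal O(Q^8)$.

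Finally, there are $\mathcal O(Q^9)$ samples in total, and $\min\{N,n-N\}\ge n/(2Q^2)\ge CQ/2$. By Lemma 5.2, with $C$ large enough, the probability that some sample lies outside its subspace is at most $1/8$. □

**Remark 5.1.** This method uses only polynomially many evaluations of $f$ and its subgradients. The subspaces of an iteration are chosen together, but they are consulted one after another. Its iterations therefore count changes of decomposition, not rounds of communication between processors.

### 5.4 Strongly convex case

**Corollary 5.1.** *Consider $L$-smooth, $\mu$-strongly convex functions with $f(0)-f_{\inf}\le\Delta$, and call $x$ a solution if $f(x)-f_{\inf}\le\Delta/8$. After enlarging $C$, the statements of Theorem 2.1 for convex problems hold for this class with*

$$Q=\frac L\mu,\qquad K_*=\min\Big\{\Big(\frac L\mu\Big)^{1/2},\ \Big(\frac{L}{\theta\mu}\Big)^{1/3}\Big\}.$$

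*Proof.* For the upper bound, apply Theorem 2.1 with $p=2$, $D^2=2\Delta/\mu$, and $\epsilon=\Delta/8$. Then $LD^2/\epsilon=16L/\mu$.

For the lower bound, take $p=2$ in Subsection 5.1 and add $K\|x\|^2/(2D_0^2)$ to $f$ and to every $f^{[j]}$. By (5.3), the new function has condition number $\mathcal O(K^2+\theta K^3)$. Its infimum lies in $[0,K/2]$, and its value at the origin is at most $8K$. Its value is still at least $2K$ at every point that misses level $K$, so the gap there exceeds $K$. Choose $K$ as before, apply Lemma 3.3, and rescale so that $8K$ becomes $\Delta$ and the strong convexity constant becomes $\mu$. □

## 6 Discussions and conclusions

We have determined, in high dimension, how many iterations are needed when the objective function is known completely on each chosen subspace.

For nonconvex problems, the complexity is governed by the fraction of variables *left out* of a subspace. To save a large factor $\nu$ over gradient descent, the subspaces must have codimension $\mathcal O(n/\nu)$. An overlapping decomposition of multiplicity $\nu$ achieves this saving.

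For smooth convex problems, any fixed fraction of the variables improves the order from $\epsilon^{-1/2}$ to $\epsilon^{-1/3}$. For $N\le n/2$, the number of iterations grows like $(n/N)^{1/3}$ until it reaches that of the accelerated gradient method. Coarse spaces of dimension at most $N$ cannot remove this growth.

Our hard functions couple all the variables, so the results do not conflict with the scalability observed in [13] or known for elliptic equations. They show that a proof of such scalability must use more than smoothness and convexity.

Three questions remain open.

1. How much can the condition on the dimension be relaxed? In particular, our lower bound says nothing about the sharpness of the order $n^{1/3}\epsilon^{-2/3}$ of [2] for pointwise queries in moderate dimension.
2. Can the convex orders be attained if each processor sends only one short message per iteration?
3. What is the optimal order for functions with Lipschitz continuous Hessians? The function (4.2) is in general not twice differentiable, so a different construction would be needed.

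## Appendix

We use three standard facts [22], in which $c_0>0$ is an absolute constant.

- If $\xi$ is uniform on the unit sphere of $\mathbb R^n$ and $h$ is $1$-Lipschitz continuous there, then $\Pr(|h(\xi)-\mathbb Eh(\xi)|>t)\le2e^{-c_0nt^2}$.
- A chi-squared variable with $k$ degrees of freedom lies outside $[k/2,2k]$ with probability at most $2e^{-c_0k}$.
- A subset of the unit ball of a $k$-dimensional normed space contains a $t$-net with at most $(1+2/t)^k$ points.

### A Proof of Lemma 3.1

Draw the vectors $w_b$ independently and uniformly from the unit sphere. Item 1 fails with probability at most $|\mathcal B|^2e^{-c_0n\eta^4/4}$. This is less than $1/2$ if $C_0$ is large.

Fix a projector $P'$. Call a set $\{a,b\}$ *bad* for $P'$ if the left-hand side of (3.1), with $P'$ in place of $P$, exceeds $\eta/2$. Here $a=b$ is allowed. The function $w\mapsto w^{\mathsf T}P'w$ is $2$-Lipschitz continuous on the sphere and has mean $\operatorname{tr}P'/n$. For fixed $w_b$, the function $w\mapsto w^{\mathsf T}P'w_b$ is $1$-Lipschitz continuous and has mean zero. Thus a given set is bad with probability at most

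$$\pi_0=2e^{-c_0n\eta^2/16}.$$

Disjoint sets are bad independently of each other. Hence $P'$ has $n^2$ pairwise disjoint bad sets with probability at most $(|\mathcal B|^2\pi_0)^{n^2}$.

The set of all orthogonal projectors contains an $(\eta/4)$-net in the 2-norm with at most $(9/\eta)^{n^2}$ elements. If $C_0$ is large, then $9|\mathcal B|^2\pi_0/\eta<1/2$. We can therefore fix vectors that satisfy item 1 and for which no projector in the net has $n^2$ pairwise disjoint bad sets.

Let $P$ be any orthogonal projector, and let $P'$ be a nearest element of the net. The two have the same trace because $\|P-P'\|<1$. Let $\mathcal S_0$ be the union of a maximal family of pairwise disjoint bad sets for $P'$. Then $|\mathcal S_0|\le2n^2$. By maximality, (3.1) holds whenever $a,b\notin\mathcal S_0$.

It remains to handle $b\in\mathcal S_0$. Suppose that $\|y\|\le1$ and that $J$ indices $a$ satisfy $|w_a^{\mathsf T}y|>\eta$. Summing these vectors with suitable signs and using item 1, we get

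$$J^2\eta^2\le\Big\|\sum_a\pm w_a\Big\|^2\le J+\frac{J^2\eta^2}2 .$$

Hence $J\le2\eta^{-2}$. Form $\mathcal S$ by adding to $\mathcal S_0$ all such indices for $y=Pw_b$, $b\in\mathcal S_0$. Then (3.1) holds, and

$$|\mathcal S|\le2n^2(1+2\eta^{-2})\le n^3 .$$

Breaking ties in a fixed order makes $\mathcal S$ a measurable function of $P$. □

### B Proof of Lemma 5.2

Write $s=\|s\|e$ with a unit vector $e$. Independently of $\mathcal X$, draw a number $t$ with the law of $\rho e^{\mathsf T}\xi$, and put $\lambda=\|s\|+t$. It suffices to construct $y=\lambda e+h$, where, given $t$, the vector $h$ is uniform on the sphere of radius $\sqrt{\rho^2-t^2}$ in $e^\perp$.

Let $\phi$ be the angle between $e$ and $\mathcal X$. Then $\tan^2\phi$ is distributed as a ratio of independent chi-squared variables with $n-N$ and $N$ degrees of freedom. Since $n\min\{1,\theta\}\ge N$, the event

$$\tan\phi\le\frac2{\sqrt\theta}\qquad\text{and}\qquad|t|\le\frac\rho8\min\{1,\sqrt\theta\} \tag{B.1}$$

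fails with probability at most $6\exp(-c\min\{N,n-N\})$. If it fails, draw $h$ directly from the required law.

Suppose that (B.1) holds. The set $\{y\in\mathcal X:e^{\mathsf T}y=\lambda\}$ is an affine subspace of dimension $N-1\ge1$. Its distance from $\lambda e$ is

$$|\lambda|\tan\phi\le\frac{\sqrt\theta\rho}4\cdot\frac2{\sqrt\theta}=\frac\rho2<\sqrt{\rho^2-t^2}.$$

Its points at distance $\sqrt{\rho^2-t^2}$ from $\lambda e$ thus form a nonempty sphere. Choose $y$ uniformly on this sphere, so that $y\in\mathcal X$.

Given $t$ and $\phi$, the law of $\mathcal X$ is invariant under the orthogonal maps that fix $e$, and the construction commutes with these maps. Hence $h=y-\lambda e$ is uniform on the required sphere in $e^\perp$. □

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in Neural Information Processing Systems 31*, 2018.

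[2] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *Advances in Neural Information Processing Systems 32*, 2019.

[3] X.-C. Cai and M. Sarkis. A restricted additive Schwarz preconditioner for general sparse linear systems. *SIAM J. Sci. Comput.*, 21:792–797, 1999.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *Advances in Neural Information Processing Systems 33*, 2020.

[6] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. In *IEEE Symposium on Foundations of Computer Science*, 2023.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

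[8] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.*, 21, 2020.

[9] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184:183–220, 2020.

[10] M. C. Ferris and O. L. Mangasarian. Parallel variable distribution. *SIAM J. Optim.*, 4:815–832, 1994.

[11] M. Fukushima. Parallel variable transformation in unconstrained optimization. *SIAM J. Optim.*, 8:658–672, 1998.

[12] E. D. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 15:57–58, 1981.

[13] S. Gratton, L. N. Vicente, and Z. Zhang. Optimization by space transformation and decomposition. Manuscript, December 2019.

[14] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31:1–14, 2015.

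[15] I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. *arXiv:2611.00727*, 2026.

[16] J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. *arXiv:2012.07054*, 2020.

[17] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 149:1–45, 2015.

[18] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10:451–463, 1994.

[19] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19:1574–1609, 2009.

[20] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, 2004.

[21] X.-C. Tai and J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Math. Comp.*, 71:105–124, 2002.

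[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. *arXiv:2505.09045*, 2025.
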